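# Legendre Transformations between Predictive Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distinct mixable games are known to have distinct predictive complexities. We show that many of these complexities can nevertheless be turned into one another by a transformation of Legendre type. Consider computable non-trivial mixable games with finitely many outcomes. If such a game has bounded losses, as the square-loss game does, then the transforms of its complexity include, to within an additive constant, the complexities of all the other games, as well as plain, prefix and conditional Kolmogorov complexity. We determine exactly which of the games are universal in this sense: those whose generalised entropy ceases to be concave when any positive multiple of Shannon entropy is subtracted. The logarithmic game lies at the other extreme. Its complexity is a transform of all the others, and no non-logarithmic game has a complexity that is a transform of it.

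The constructions rest on a theorem that needs neither computability nor convexity. A non-trivial bounded game can simulate another game by repeated play if and only if the signed mixability constant of the other game is at least as large as its own.

Keywords: Predictive Complexity, Mixability, Simulation, Generalised Conjugation.

## 1 Introduction

This paper asks how many essentially different predictive complexities there are. The invariance theorem frees Kolmogorov complexity from the choice of a machine. Predictive complexity [VW98] involves a second choice, that of a loss function. Kalnishkan and Vovk [KV00] (see also [KVV04a]) showed that this choice matters, since the Legendre transformation recovers a game from the expectations of its complexity. They also had to treat games with and without signals separately. Later work settled the existence of complexity for binary games [KVV04b] and expressed mixability through the curvature of generalised entropy [ERW12].

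Earlier comparisons of complexities, such as the linear inequalities of [Kaln99], evaluate them on the same string. We let the string vary and obtain identities of the form

$$\mathcal K^{\mathfrak G'}(y)=\max_{x\in E(y)}\bigl(\lambda\,\mathcal K^{\mathfrak G}(x)-c(x,y)\bigr)+O(1),\tag{1}$$

where the finite sets $E(y)$, the factor $\lambda>0$ and the function $c$ are computable. This is the Legendre transformation with a general coupling function, in the sense of Moreau [Mor70]. Throughout, games have finitely many outcomes. Section 2 contains the definitions.

Section 3 is about games. In Subsect. 3.1 we attach two constants to a game. The first, $\eta_-$, is the mixability constant, extended to take values in $[-\infty,+\infty]$. The second, $\eta_+$, bounds the same curvature from the other side. In Subsect. 3.2 we prove that $\eta_-$ is a complete invariant of non-trivial bounded games under mutual simulation (Theorem 1 and Corollary 1). Subsect. 3.3 passes from one trial to infinitely many.

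Section 4 is about computable non-trivial mixable games. In Subsect. 4.2 we show that if $\eta_+=\infty$, then every complexity defined by a computable monotone norm is a transform of $\mathcal K^{\mathfrak G}$ (Theorem 2). This covers predictive complexities and plain, prefix and conditional Kolmogorov complexity. Up to transformations (1), all bounded games in this class therefore have the same complexity, and signals add nothing to it. In Subsect. 4.3 we show that (1) cannot increase the ratio $\eta_+/\eta_-$, even if an error $o(|y|)$ is allowed (Theorem 3). Together these results give a criterion of universality (Theorem 4).

For smooth binary games, the condition $\eta_+<\infty$ appears in [Vovk15], where it singles out the loss functions that test randomness as well as the logarithmic one. Those turn out to be precisely the loss functions whose complexity is not universal.

## 2 Definitions

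Let $\Omega$ be a finite set of at least two outcomes. As in [KV00], we identify a game with its set of superpredictions. A *game* $\mathfrak G=(S)$ is a non-empty set $S\subseteq[0,+\infty]^\Omega$ that is closed upwards and equals the closure of $S\cap\mathbb R^\Omega$. On each trial a strategy chooses $s\in S\cap\mathbb R^\Omega$, observes $\omega$, and loses $s_\omega$. A game is

- *convex* if $S\cap\mathbb R^\Omega$ is convex;
- *mixable* if $\{e^{-\eta s}\mid s\in S\}$ is convex for some $\eta>0$;
- *bounded* if, for some $B$, every point of $S$ lies above a point of $S\cap[0,B]^\Omega$;
- *trivial* if $S$ has a least element.

Functions of one variable act on vectors coordinatewise, and $\mathbf 1$ is the vector of ones. A game is determined by the function

$$V(v)=\min_{s\in S}\max_{\omega}(s_\omega+v_\omega),\qquad v\in\mathbb R^\Omega,\tag{2}$$

because $V(v)\le r$ if and only if $r\mathbf 1-v\in S$. Note that $V(v)\ge\max_\omega v_\omega$. The game is *computable* if $V$ is.

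A function $U:\mathbb R^k\to\mathbb R$ is *topical* if it is monotone and $U(v+r\mathbf 1)=U(v)+r$. The function $V$ is topical. Topical functions are 1-Lipschitz in the maximum norm, so their pointwise convergence is locally uniform. Every sequence of them vanishing at the origin has a convergent subsequence.

The *generalised entropy* of a distribution $p$ on $\Omega$ is

$$H(p)=\inf_{s\in S\cap\mathbb R^\Omega}p\cdot s=\inf_v\,(V(v)-p\cdot v).\tag{3}$$

For a convex game, Legendre duality gives $V(v)=\max_p(H(p)+p\cdot v)$. We write $h$ for Shannon entropy, which is the entropy of the logarithmic game $\{s\mid\sum_\omega e^{-s_\omega}\le1\}$.

A *superloss process* is an upper semicomputable function $L:\Omega^*\to\mathbb R$ such that $L(\Lambda)=0$ for the empty string $\Lambda$ and $(L(x\omega)-L(x))_\omega\in S$ for all $x$. *Predictive complexity* $\mathcal K^{\mathfrak G}$ is a superloss process that is least to within an additive constant. It exists for computable mixable games [VW98].

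We model signals by appending the signal for the next trial to the current outcome. Thus $\mathfrak G$ *with a binary signal* is the game with outcomes $\Omega\times\{0,1\}$ whose function (2) is $V\bigl((\max(v_{\omega0},v_{\omega1}))_\omega\bigr)$. It is computable, mixable and non-trivial whenever $\mathfrak G$ is.

## 3 The Simulation of Games

### 3.1 Two Constants of a Game.

For real $\eta$ put $\psi_\eta(t)=(e^{\eta t}-1)/\eta$, with $\psi_0(t)=t$. For a probability vector $p$ let

$$M^p_\eta(v)=\psi_\eta^{-1}\Bigl(\sum_ip_i\psi_\eta(v_i)\Bigr).$$

We write $M_\eta$ for the mean of two numbers with equal weights, and put $M_{-\infty}=\min$ and $M_{+\infty}=\max$. All these functions are topical.

Call a topical function $U$ *$\eta$-convex* if $\psi_\eta\circ U\circ\psi_\eta^{-1}$ is convex, that is, if

$$U(M_\eta(v,v'))\le M_\eta(U(v),U(v'))\quad\text{for all }v,v'.\tag{4}$$

The reverse inequality defines *$\eta$-concavity*. For $\eta>0$ these are the convexity and concavity conditions of Banach lattice theory [LT79], written on a logarithmic scale.

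We need a differential form of (4). Let a smooth function $P$ have gradient $p$ and Hessian form $Q$ at $u$. Consider the curve $v(\tau)=\psi_\eta^{-1}(\psi_\eta(u)+\tau e)$ and put $z=v'(0)$. Then $v''(0)=-\eta z^2$, and so

$$\frac{d^2}{d\tau^2}\psi_\eta(P(v(\tau)))\Big|_{\tau=0}=\psi_\eta'(P(u))\,\bigl(Q(z)-\eta\operatorname{Var}_pz\bigr),\tag{5}$$

where $\operatorname{Var}_pz=p\cdot z^2-(p\cdot z)^2$.

**Lemma 1.** *Let $U$ be topical and $\eta$-convex. For every $u$ there is a probability vector $p$ such that*

$$U(v)\ge U(u)+M^p_\eta(v-u)\quad\text{for all }v.\tag{6}$$

*Moreover, $U$ is $\eta'$-convex for every $\eta'<\eta$. The same holds for concavity with both inequalities reversed.*

*Proof.* Shifts of the arguments and of the value preserve (4), so assume $u=0$ and $U(0)=0$. Let $p$ be a subgradient of $\psi_\eta\circ U\circ\psi_\eta^{-1}$ at $0$. This function is monotone and equals $r$ at $r\mathbf 1$. Hence $p$ is a probability vector, and (6) follows.

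The function $M^p_\eta$ is affine in the coordinates $\psi_\eta$. By (5), its Hessian form is $\eta$ times a variance. By (5) again, it is $\eta'$-convex for $\eta'<\eta$. So is $U$, as a supremum of shifts of such functions. The concave case is symmetric. □

Put

$$\eta_-(U)=\sup\{\eta\mid U\text{ is }\eta\text{-convex}\},\qquad\eta_+(U)=\inf\{\eta\mid U\text{ is }\eta\text{-concave}\},$$

with $\sup\varnothing=-\infty$ and $\inf\varnothing=+\infty$. By the continuity of (4) in $\eta$, finite values are attained. The constants $\eta_\pm(\mathfrak G)$ of a game are those of its function $V$. Multiplying the losses by $\lambda>0$ divides both by $\lambda$.

For $\eta>0$ the function

$$V^\sharp(\xi)=\exp\bigl(\eta V(\eta^{-1}\ln\xi)\bigr)\tag{7}$$

is the Minkowski functional of $\{e^{-\eta s}\mid s\in S\}$. Hence a game is mixable if and only if $\eta_->0$, and then $\eta_-$ is its usual mixability constant. It is convex if and only if $\eta_-\ge0$. It is trivial if and only if $\eta_-=+\infty$, since in that case the compact set $S$ is closed under coordinatewise minima.

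**Lemma 2.** *(i) Every game has $\eta_+\ge0$. Bounded games and games with a binary signal have $\eta_+=\infty$.*

*(ii) A convex game has $\eta_+<\infty$ if and only if $H-\varepsilon h$ is concave for some $\varepsilon>0$.*

*Proof.* (i) Let $V$ be $\eta$-concave. The shifted means given by Lemma 1 lie above $V$, and hence above $\max_\omega v_\omega$. This forces $\eta>0$ and makes all their weights positive. Therefore $V$ is strictly increasing in every variable. In a bounded game, or a game with a signal, $V$ does not depend on a variable that is far below all the others.

(ii) Put $V_d(v)=\eta^{-1}\ln\sum_\omega e^{\eta(d_\omega+v_\omega)}$ for $d\in\mathbb R^\Omega$. If $V$ is $\eta$-concave, we have just seen that it is an infimum of functions $V_d$. By (3), $H(p)=\inf_d(d\cdot p+h(p)/\eta)$, so $H-h/\eta$ is concave.

Conversely, let $H-h/\eta$ be concave. It is upper semicontinuous, so it is the infimum of the convex family of linear functions $d\cdot p$ lying above it. The minimax theorem gives

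$$V(v)=\max_p\inf_d\bigl((d+v)\cdot p+h(p)/\eta\bigr)=\inf_dV_d(v),$$

which is $\eta$-concave. □

For example, take a convex binary game whose entropy has a continuous second derivative $H''<0$ on $(0,1)$. Then (5) shows that $\eta_-$ and $\eta_+$ are the infimum and the supremum of

$$\frac1{p(1-p)\,|H''(p)|}\tag{8}$$

(cf. [KV00, ERW12]). The pair $(\eta_-,\eta_+)$ is $(1,1)$ for the logarithmic game and $(2,\infty)$ for the square-loss game.

### 3.2 Mixability as a Complete Invariant.

A *protocol with $k$ labels* consists of a length $n\ge1$, a labelling $\pi:\Omega^n\to\{1,\dots,k\}$, and offsets $c:\Omega^n\to\mathbb R$. Its *transfer function* is

$$W(u)=\inf_{\mathfrak A}\max_{x\in\Omega^n}\bigl(\mathrm{Loss}_{\mathfrak A}(x)-c(x)+u_{\pi(x)}\bigr),\qquad u\in\mathbb R^k,$$

where $\mathfrak A$ ranges over all strategies. It is computed by applying $V$ backwards $n$ times. Apart from the known payments $c$, the block of $n$ trials thus behaves like one trial with $k$ outcomes and with $W$ in place of (2).

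**Definition 1.** A game *simulates* a topical function if that function is a pointwise limit of transfer functions. It simulates a game $\mathfrak G'$ if it simulates the function (2) of $\mathfrak G'$.

The simulated functions include $V$ and the coordinate projections. They are closed under limits and the addition of constants. They are also closed under compositions $U(U_1,\dots,U_k)$: run a protocol for $U$ and, after label $i$, a protocol for $U_i$. Lengths can be equalised by idle trials, each of which adds the constant $V(0)$. If $V$ is $\eta$-convex or $\eta$-concave, then by (4) and monotonicity so is every simulated function.

**Theorem 1.** *Let $\mathfrak G$ be a non-trivial game with constants $\eta_-$ and $\eta_+$.*

*(i) The game simulates $M_{\eta_-}$ and $M_{\eta_+}$.*

*(ii) If $\eta_+=\infty$, it simulates a topical function $U$ if and only if $\eta_-(U)\ge\eta_-$.*

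*(iii) If it is mixable, it simulates $M_\eta$ for all $\eta\in[\eta_-,\eta_+]$.*

Part (i) is a counterpart of Krivine's theorem on $\ell_p$ blocks in Banach lattices [Kriv76]. Our proof is direct and does not use convexity. It borrows two devices from the theory of viscosity solutions: touching by smooth functions [ALL97] and comparison for monotone schemes [BS91].

**Lemma 3.** *Let $\mathfrak G$ simulate $U$. Suppose that vectors $u,p,z$ and a quadratic form $Q$ satisfy*

$$U(u+y)\le U(u)+p\cdot y+\tfrac12Q(y)+o(|y|^2),\qquad Q(z)<\eta\operatorname{Var}_pz.\tag{9}$$

*Then $\mathfrak G$ simulates functions $W_\varepsilon$ of two variables, depending only on $U,u,p,z$ and $\varepsilon$, such that $W_\varepsilon(0,0)=0$ and $\limsup_{\varepsilon\to0}W_\varepsilon\le M_\eta$. If both inequalities in (9) are reversed, the same functions satisfy $\liminf_{\varepsilon\to0}W_\varepsilon\ge M_\eta$.*

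*Proof.* Taking $y$ proportional to $\mathbf 1$ shows that $p\cdot\mathbf 1=1$. Put $\bar z=z-(p\cdot z)\mathbf 1$, so that $p\cdot\bar z=0$ and $p\cdot\bar z^2=\operatorname{Var}_pz$. Let $\tilde U(y)=U(u+y)-U(u)$.

Consider a walk of $\lceil\varepsilon^{-3}\rceil$ steps starting at $s=1/2$. At each step an index $i$ is chosen. If $s\in(0,1)$, the step is *active* and $s$ changes by $\varepsilon\bar z_i$. Otherwise $s$ stays where it is. The walk pays $a_1$ if it ends at $s\ge1$, and $a_0$ otherwise. Define $W_\varepsilon(a_0,a_1)$ by applying $\tilde U$ backwards along the tree of all walks. This function is simulated, and $W_\varepsilon(a,a)=a$.

Fix $a_0\ne a_1$ and let

$$\varphi(s)=\psi_\eta^{-1}\bigl((1-s)\psi_\eta(a_0)+s\psi_\eta(a_1)\bigr).$$

Near $[0,1]$ this function is smooth, with $\varphi'\ne0$ and $\varphi''=-\eta\varphi'^2$. Put $y=\varphi(s\mathbf 1+\varepsilon\bar z)-\varphi(s)\mathbf 1$ and $r=\varepsilon\varphi'(s)\,p\cdot z$. Then $y+r\mathbf 1=\varepsilon\varphi'(s)z+O(\varepsilon^2)$, and (9) gives

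$$\tilde U(y)=\tilde U(y+r\mathbf 1)-r\le\tfrac12\varepsilon^2\varphi'(s)^2\bigl(Q(z)-\eta\operatorname{Var}_pz\bigr)+o(\varepsilon^2)\le-\gamma\varepsilon^2$$

for some $\gamma>0$, all $s\in[0,1]$ and all small $\varepsilon$.

Assign to each node of the tree the potential $\varphi(s)+\gamma\varepsilon^2j$, where $j$ is the number of active steps so far. The potential of a node is at least $\tilde U$ of the potentials of its children. If a walk has left $(0,1)$, its final potential is at least its payment minus $O(\varepsilon)$. If it has not, its final potential is at least $\min(a_0,a_1)+\gamma/\varepsilon$, which exceeds the payment for small $\varepsilon$. Backward induction gives

$$W_\varepsilon(a_0,a_1)\le\varphi(1/2)+O(\varepsilon)=M_\eta(a_0,a_1)+O(\varepsilon).$$

For the reversed inequalities use the potential $\varphi(s)-\gamma\varepsilon^2j$. □

**Lemma 4.** *If $V$ is not $\eta$-convex, then (9) holds for $U=V$ and some $u,p,z,Q$. If $V$ is not $\eta$-concave, the reversed inequalities hold for some $u,p,z,Q$.*

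*Proof.* The two statements are symmetric, and we prove the first. The function $\Psi=\psi_\eta\circ V\circ\psi_\eta^{-1}$ is continuous and not convex on an open box. So on some segment $\xi+te$, $0\le t\le1$, it rises above the affine function $\ell(t)$ that agrees with it at the ends. On the cylinder of points $\xi+te+w$ with $0\le t\le1$, $w\perp e$ and $|w|\le\rho$, put

$$P_0=\ell(t)+\delta\,t(1-t)+C|w|^2 .$$

Choose $\delta>0$ so small that $\Psi-P_0$ has a positive maximum $d$ on the axis. Next choose $\rho$ so small that the cylinder lies in the box and $\Psi-\ell<d$ on its two ends. Finally choose $C>0$ so large that $\Psi-P_0<d$ on its side.

The maximum of $\Psi-P_0$ over the cylinder is then attained at an interior point $\psi_\eta(u)$. Add a constant to $P_0$ to make this maximum zero. Near $u$, the smooth function $P=\psi_\eta^{-1}\circ P_0\circ\psi_\eta$ lies above $V$, with equality at $u$. Its Taylor expansion gives the first inequality in (9). The second derivative of $P_0$ along $e$ is $-2\delta$, so (5) gives the second. □

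*Proof of Theorem 1.* (i) Let $\eta>\eta_-$. By Lemmas 3 and 4 and compactness, the game simulates a function that lies below $M_\eta$ and vanishes at the origin. Let $\eta$ decrease to $\eta_-$ and use compactness again. We get a simulated function $W\le M_{\eta_-}$ with $W(0,0)=0$.

If $\eta_-=-\infty$, then $W=\min$, because a topical function vanishing at the origin lies between $\min$ and $\max$. Otherwise $W$ is $\eta_-$-convex. In the coordinates $\psi_{\eta_-}$ it is a convex function that lies below an affine function and touches it at an interior point. Hence $W=M_{\eta_-}$. The argument for $\eta_+$, which exceeds $-\infty$ by Lemma 2, is symmetric.

(ii) Simulation preserves $\eta$-convexity, so the condition is necessary. Suppose it holds and $\eta_-$ is finite. Then $U$ is $\eta_-$-convex. Iterating $M_{\eta_-}$ gives $M^p_{\eta_-}$ for dyadic weights, and limits give all weights. So the right-hand side of (6) is simulated for every $u$. By (i), finite maxima of these functions are simulated too. They converge to $U$ as $u$ runs through a countable dense set. If $\eta_-=-\infty$, replace (6) by $U(v)\ge U(u)+\min_i(v_i-u_i)$, which holds for every topical function.

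(iii) By (ii) we may assume $\eta_+<\infty$. The smooth function

$$U(v_1,v_2,v_3)=M_{\eta_-}\bigl(M_{\eta_+}(v_1,v_2),v_3\bigr)\tag{10}$$

is simulated. At the origin, the ratio $Q(z)/\operatorname{Var}_pz$ equals $\eta_-$ for $z=(1,1,0)$ and $\eta_+$ for $z=(1,-1,0)$. It therefore equals $\eta$ for some $z$ between these vectors. Apply both parts of Lemma 3 to this $z$, with exponents $\eta\pm\delta$, and let $\delta\to0$. We obtain $W_\varepsilon\to M_\eta$. □

**Corollary 1.** *A non-trivial bounded game $\mathfrak G$ simulates a game $\mathfrak G'$ if and only if $\eta_-(\mathfrak G')\ge\eta_-(\mathfrak G)$. Two non-trivial bounded games simulate each other if and only if they have the same $\eta_-$.*

In particular, the binary square-loss game, suitably rescaled, simulates every mixable game. The binary absolute-loss game ($\eta_-=0$) simulates every convex game, and the simple prediction game ($\eta_-=-\infty$) simulates every game.

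For a non-trivial mixable game put $\kappa=\eta_+/\eta_-$. Since $M_{\eta_-}$ inherits $\eta$-concavity from $V$, (5) shows that $\kappa\in[1,\infty]$. If $\kappa=1$, then $V=V(0)+M^p_{\eta_-}$, so the game is a shifted and rescaled logarithmic game. We call all such games *logarithmic*.

*Remark 1.* When $1<\kappa<\infty$, the two constants do not determine what a game simulates. Take the game whose function (2) is (10) plus a constant. A mean of complex numbers from a convex sector stays in that sector. So all transfer functions of this game extend holomorphically to the tube $|\operatorname{Im}v_i|<\pi/(2\eta_+)$, with imaginary parts obeying the same bound. By Montel's theorem, every simulated function is real-analytic. A binary game with the same constants and a non-analytic ratio (8) is therefore not simulated.

### 3.3 Simulating Many Trials.

In this subsection $\mathfrak G$ is mixable, and $\eta\in(0,\eta_-]$ is a fixed rational number. For a simulated function $U$, define $U^\sharp$ as in (7). It is monotone, homogeneous and convex. Hence it is subadditive, and Lipschitz in the maximum norm with constant $U^\sharp(\mathbf 1)$. It extends continuously to the closed orthant, and this defines $U$ for arguments equal to $-\infty$.

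**Lemma 5.** *Let a mixable game simulate $U$, where $U(v)\ge\max_iv_i-C$ for some $C$. For every $\varepsilon>0$ there is a protocol with rational offsets such that $U-\varepsilon\le W\le U+\varepsilon$ on all of $[-\infty,\infty)^k$. If the game is computable, such a protocol can be found from $\varepsilon$ and a program for $U$.*

*Proof.* Let transfer functions $W_j$, with rational offsets, converge to $U$. The functions $W_j^\sharp$ have a common Lipschitz constant, so they converge to $U^\sharp$ uniformly on the compact set $\{\xi\ge0\mid\max_i\xi_i=1\}$. There $U^\sharp\ge e^{-\eta C}$, so $W_j^\sharp/U^\sharp\to1$ uniformly. Homogeneity gives the first claim. The maximum of $|W^\sharp/U^\sharp-1|$ on this set is computable, so exhaustive search gives the second. □

Such a protocol uses every label, since $W$ is finite whenever one argument is.

Call $f:\Omega^*\to[-\infty,\infty)$ *finitely supported* if it equals $-\infty$ outside a finite set. For such $f$, put $\hat f=-\infty$ on all sufficiently long strings and define

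$$\hat f(x)=\max\bigl(f(x),\,V((\hat f(x\omega))_\omega)\bigr),\qquad\mathcal V_{\mathfrak G}(f)=\hat f(\Lambda).\tag{11}$$

This is the minimax regret against the benchmark $-f$ when the adversary may stop at any time. Given sets $E(y)$ and a function $c$, write

$$f^c(x)=\sup\{f(y)-c(x,y)\mid y\text{ such that }x\in E(y)\}.$$

**Corollary 2.** *Let a mixable game $\mathfrak G$ simulate $\mathfrak G'$, and let $\varepsilon>0$. There are finite non-empty sets $E(y)$ and a function $c$ such that $\mathcal V_{\mathfrak G}(f^c)$ is within $\varepsilon$ of $\mathcal V_{\mathfrak G'}(f)$ for every finitely supported $f$. If both games are computable, so are $E$ and $c$.*

*Proof.* For trial $t$ of $\mathfrak G'$, take a protocol from Lemma 5 with accuracy $\varepsilon2^{-t}$. Let $E(y_1\dots y_t)$ consist of the concatenations of $t$ blocks with labels $y_1,\dots,y_t$, and let $c(x,y)$ be the sum of their offsets. Backward induction in (11) shows that $\widehat{f^c}(x)$ is within $\varepsilon2^{-|y|}$ of $\hat f(y)-c(x,y)$ for all $x\in E(y)$. Take $y=\Lambda$. □

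Thus a single on-line block code carries all regret problems for $\mathfrak G'$ into regret problems for $\mathfrak G$.

## 4 Legendre Transforms of Complexities

### 4.1 Complexities and Their Values.

Let $Y$ be the set of strings, or of pairs of strings, over a finite alphabet. The length of a pair is the sum of the lengths. A *computable monotone norm* is a computable function $\|u\|$ of $u:Y\to[0,\infty)$ with finitely many non-zero values that is monotone, subadditive, positively homogeneous, and positive for $u\ne0$. We extend it to all $u\ge0$ by taking the supremum over finite restrictions.

Among lower semicomputable functions of finite norm there is one, $m$, that is largest to within a constant factor. The construction is the usual one: enumerate the lower semicomputable functions, stop each enumeration if necessary to keep the norm at most 2 (leaving those of norm at most 1 intact), and add the results with weights $2^{-i}$.

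**Definition 2.** A *complexity* is a function $K=-\theta\ln m$, where $m$ arises in this way and $\theta>0$ is computable. Its *value* is the functional $\mathcal V(f)=\theta\ln\|e^{f/\theta}\|$.

Thus $K$ is, to within an additive constant, the least upper semicomputable function with $\mathcal V(-K)<\infty$. Standard characterisations (see [SUV17]) give the following examples:

- prefix complexity, with $\|u\|=\sum_yu(y)$;
- conditional prefix complexity, with $\|u\|=\max_w\sum_yu(y,w)$;
- plain complexity, with $\|u\|=\max_A|A|^{-1/2}\sum_{y\in A}u(y)$, the maximum being over finite non-empty sets. A further maximum over the condition gives its conditional version.

**Definition 3.** A function $F$ is a *Legendre transform* of $K$ if

$$F(y)=\max_{x\in E(y)}\bigl(\lambda K(x)-c(x,y)\bigr)+O(1),$$

where $\lambda>0$ and $c$ are computable and the finite non-empty set $E(y)$ can be computed from $y$.

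This relation is transitive.

**Lemma 6.** *(i) If $\mathfrak G$ is computable and mixable, then $\mathcal K^{\mathfrak G}$ is a complexity with value $\mathcal V_{\mathfrak G}$.*

*(ii) If $K$ is a complexity with value $\mathcal V$, then its Legendre transform with $\lambda=1$ is, to within an additive constant, a complexity with value $f\mapsto\mathcal V(f^c)$.*

*Proof.* (i) With $\eta$ as in Subsect. 3.3, the recursion (11) becomes a composition of maxima and of the norm $V^\sharp$. So $\mathcal V_{\mathfrak G}$ comes from a computable monotone norm with $\theta=1/\eta$. Let $K$ be its complexity, shifted so that $\mathcal V_{\mathfrak G}(-K)\le0$.

A superloss process $L$ satisfies $-L(x)\ge V((-L(x\omega))_\omega)$. Hence $\mathcal V_{\mathfrak G}(-L)\le0$ and $K\le L+O(1)$. Conversely, let $g$ be the supremum of $\hat f$ over the finite restrictions $f$ of $-K$. Then $g$ is lower semicomputable, $-K\le g\le0$, and $g(x)\ge V((g(x\omega))_\omega)$. So $-g$, with its value at $\Lambda$ reset to 0, is a superloss process below $K$.

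(ii) The functional comes from the norm $u\mapsto\|\max_yu(y)w_y\|$, where $w_y(x)=e^{-c(x,y)/\theta}$ on $E(y)$ and $w_y=0$ elsewhere. The function $F(y)=\max_{x\in E(y)}(K(x)-c(x,y))$ is upper semicomputable, and $(-F)^c\le-K$, so $\mathcal V((-F)^c)<\infty$.

Let $L$ be any upper semicomputable function with $\mathcal V((-L)^c)<\infty$. Since $(-L)^c$ is lower semicomputable, $(-L)^c\le-K+O(1)$. This says that $F\le L+O(1)$. □

Part (ii) of the next lemma extends the uniqueness theorem of [KV00] from games to values.

**Lemma 7.** *Let $K_1,K_2$ be complexities on the same set, with values $\mathcal V_1,\mathcal V_2$.*

*(i) If $\mathcal V_1-\mathcal V_2$ is bounded on finitely supported functions, then $K_1=K_2+O(1)$.*

*(ii) If $K_1(y)-K_2(y)=o(|y|)$, then $\mathcal V_1(f)=\mathcal V_2(f)+o(n)$ uniformly over $f$ supported on objects of length at most $n$.*

*Proof.* In (i), the two values are finite on the same functions.

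Suppose (ii) fails. By symmetry, we may assume that there are a rational $\varepsilon>0$ and, for infinitely many $n$, functions $f$ supported on lengths at most $n$ with $\mathcal V_2(f)>\mathcal V_1(f)+2\varepsilon n$. After adding a constant and rounding, $f$ is rational on its support, $\mathcal V_1(f)<-\varepsilon n$, and $\mathcal V_2(f)>\varepsilon n$. Search produces a computable sequence of such pairs $(n_j,f_j)$ with increasing $n_j$.

The function $f=\sup_jf_j$ is lower semicomputable, and $\mathcal V_1(f)<\infty$ by the triangle inequality. Hence $f\le-K_1+O(1)$, and so $f_j\le-K_2+o(n_j)$. This gives $\mathcal V_2(f_j)\le o(n_j)$, a contradiction. □

### 4.2 Universal Complexities.

Let $\mathcal K^{\log}$ be the complexity of the binary logarithmic game. It is Levin's a priori complexity, measured in nats.

**Theorem 2.** *Let $\mathfrak G$ be a computable non-trivial mixable game.*

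*(i) If $\mathfrak G$ simulates a computable game $\mathfrak G'$, then $\mathcal K^{\mathfrak G'}$ is a Legendre transform of $\mathcal K^{\mathfrak G}$ with $\lambda=1$.*

*(ii) The complexity $\mathcal K^{\log}$ is a Legendre transform of $\mathcal K^{\mathfrak G}$.*

*(iii) If $\eta_+=\infty$, then every complexity in the sense of Definition 2 is a Legendre transform of $\mathcal K^{\mathfrak G}$.*

In case (iii), Lemma 6 shows that the transforms of $\mathcal K^{\mathfrak G}$ are, to within additive constants, exactly the complexities. For the proof we write a norm as a maximum of weighted sums. Maxima of sums also express minimax regret in the logarithmic game with signals [LAR24]. Theorem 1 lets us produce both operations inside $\mathfrak G$.

*Proof.* (i) Combine Corollary 2 with Lemmas 6 and 7(i).

(ii) The interval $[\eta_-,\eta_+]$ contains a computable finite number $\eta$. This is clear if it has positive length. Otherwise $V=V(0)+M^p_\eta$ is computable and analytic, so its derivatives are computable, and $\eta=Q(z)/\operatorname{Var}_pz$ at the origin for any non-constant $z$. By Theorem 1(iii), the game simulates

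$$\Sigma_\eta(a_0,a_1)=\eta^{-1}\ln(e^{\eta a_0}+e^{\eta a_1})=M_\eta(a_0,a_1)+\eta^{-1}\ln2 .$$

This is the function (2) of the logarithmic game scaled by $1/\eta$. Apply (i).

(iii) Fix a rational $\eta\ge\eta_-$. Constant factors can be absorbed into $\lambda$, so assume that the given complexity has $\theta=1/\eta$. Number its objects $1,2,\dots$, and let $e_n$ be the unit vectors. Compute rational numbers $\delta_n$ with $0<\delta_n\le2^{-n-1}\|e_n\|$.

Consider finite sequences $w=(w_1,\dots,w_n)$ in which $w_j$ is a non-negative integer multiple of $\delta_j$. Their dual norm $\|w\|_*=\sup\{w\cdot u\mid\|u\|\le1\}$ is computable. Build a tree $T$ of such sequences, starting from the empty one. Keep a child if its last entry is 0, or if a computed approximation to its dual norm, with error below $1/2$, is at most $3/2$. Then $T$ contains all sequences with $\|w\|_*\le1$ and only sequences with $\|w\|_*\le2$. Each node has a computable, finite and non-empty list of children.

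For $u$ supported on $\{1,\dots,n\}$ we have

$$\tfrac12\|u\|\le\max_{w\in T,\ |w|=n}w\cdot u\le2\|u\| .\tag{12}$$

For the first inequality, take a non-negative $w$ with $\|w\|_*\le1$ and $w\cdot u=\|u\|$, and round its entries down. The rounding loses at most $\sum_j\delta_ju_j\le\|u\|/2$.

We now describe play in $\mathfrak G$. Stage $n$ begins at a node $w\in T$ of length $n-1$, with children $(w,a)$. By Theorem 1(ii) and Lemma 5, we can find a protocol of accuracy $2^{-n}$ for the function

$$\max_a\ \Sigma_\eta(v_{a,\mathrm{stop}},\,v_{a,\mathrm{go}}).$$

After the label $(a,\mathrm{go})$, stage $n+1$ begins at $(w,a)$. After the label $(a,\mathrm{stop})$, the construction ends on this branch. If in that case $a>0$, the string $x$ of all outcomes so far is put into $E(n)$, and

$$c(x,n)=(\text{sum of the offsets along }x)-\eta^{-1}\ln a .$$

The sets $E(n)$ are finite and computable, and they are non-empty by (12).

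Let $f$ be supported on $\{1,\dots,n\}$. Backward induction over the stages shows that $\mathcal V_{\mathfrak G}(f^c)$ is within $\sum_j2^{-j}\le1$ of

$$\eta^{-1}\ln\max_{w\in T,\ |w|=n}\sum_{j\le n}w_je^{\eta f(j)} .$$

By (12), this is within $\eta^{-1}\ln2$ of the value of the given complexity at $f$. Lemmas 6 and 7(i) complete the proof. □

### 4.3 An Obstruction and the Criterion.

The sets $E(y)$ in Definition 3 may overlap and may contain strings of unrelated lengths, so a transform need not come from a simulation. Nevertheless, it cannot increase $\kappa$.

**Theorem 3.** *Let $\mathfrak G$ and $\mathfrak G'$ be computable non-trivial mixable games. If $\mathcal K^{\mathfrak G'}$ differs by $o(|y|)$ from a Legendre transform of $\mathcal K^{\mathfrak G}$, then $\kappa(\mathfrak G')\le\kappa(\mathfrak G)$. If conditional prefix complexity differs by $o(|y|+|w|)$ from such a transform, then $\kappa(\mathfrak G)=\infty$.*

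The proof compares the rows of a square array with its random subsets. A similar array separates fractionally subadditive set functions from submodular ones [BDF+12].

For $w:\Omega^*\to[0,\infty)$ with finitely many non-zero values, put $N(w)=\exp\mathcal V_{\mathfrak G}(\ln w)$. For $A\subseteq\{1,\dots,k\}^2$, let $A_i$ be the part of $A$ in row $i$.

**Lemma 8.** *Let $\mathfrak G$ have constants $0<a=\eta_-\le b=\eta_+<\infty$, and let $0<\alpha<\beta\le\infty$. Suppose that for a sequence of $k\to\infty$ there are functions $w_{ij}$ such that, uniformly in $A$,*

$$Z(A):=N\Bigl(\max_{(i,j)\in A}w_{ij}\Bigr)=k^{o(1)}\Bigl(\sum_i|A_i|^{\beta/\alpha}\Bigr)^{1/\beta},\tag{13}$$

*where the last factor means $\max_i|A_i|^{1/\alpha}$ if $\beta=\infty$. Then $a\le\alpha$ and $\beta\le b$.*

*Proof.* Write $X\lesssim Y$ for $X\le k^{o(1)}Y$. Since $V$ is $a$-convex, $N(w^{1/a})^a$ is a norm. Applying the triangle inequality to one row gives $k^{1/\alpha}\lesssim k^{1/a}$, so $a\le\alpha$. The rest of the proof has three steps.

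*Step 1: passing to strings of one length.* Let all $w_{ij}$ vanish on strings longer than $n$. Put $\Phi(\xi)=\exp V(\ln\xi)$. We construct a function $\mu\ge\max_{i,j}w_{ij}$ on strings of length at most $n$ with

$$\mu(x)=\Phi((\mu(x\omega))_\omega)\quad(|x|<n),\qquad\mu(\Lambda)=Z(\{1,\dots,k\}^2)\le k^{O(1)} .$$

Start from $\mu=\exp\hat f$, where $f=\ln\max_{i,j}w_{ij}$. It satisfies the first relation with $\ge$. Working down from the root, increase the values at the children of each node until equality holds. This is possible because $\Phi$ is continuous and unbounded.

For $D\subseteq\Omega^n$ put $\nu(D)=N(\mu\,1_D)$. The function $\nu^a$ is monotone and subadditive. By Jensen's inequality,

$$\nu(D)^a\le2\,\mathbf E\,\nu(D')^a\tag{14}$$

whenever a random set $D'$ contains each point of $D$ with probability at least $1/2$. For functions supported on $\Omega^n$ the maximum in (11) plays no part, so $N(w^{1/b})^b$ is concave and homogeneous there. Consequently

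$$\sum_i\nu(D_i)^b\le T\,\nu(D)^b\tag{15}$$

whenever sets $D_i\subseteq D$ cover each point at most $T$ times.

For $t\in\{1,\frac12,\frac14,\dots\}$, let $D_t(A)$ be the set of strings in $\Omega^n$ that have a prefix $x$ with $w_{ij}(x)\ge t\mu(x)$ for some $(i,j)\in A$. We claim that

$$t\,\nu(D_t(A))\le Z(A),\qquad Z(A)^a\le\sum_t\bigl(2t\,\nu(D_t(A))\bigr)^a .\tag{16}$$

Put $w=\max_{(i,j)\in A}w_{ij}$. Let $g_t$ be obtained from $\mu\,1_{D_t(A)}$ by applying $\Phi$ backwards. Then $g_t(\Lambda)=\nu(D_t(A))$ and $g_t\le\mu$, with equality wherever $w\ge t\mu$.

Stop each path at its first node with $w\ge t\mu$, or at length $n$ if there is none. At every stopping node $w\ge tg_t$, and backward induction gives the first inequality in (16). For the second, note that the part of $w$ on which $t\mu\le w<2t\mu$ is at most $2tg_t$, and that $N(g_t)=g_t(\Lambda)$. Now use the triangle inequality.

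*Step 2: the rows.* Let $R_i$ be row $i$. Since $\nu\le k^{O(1)}$, all but $O(\ln k)$ values of $t$ together contribute less than 1 to the sum in (16). For $l=1,2,4,\dots$, let $D_{t,l}$ consist of the strings that belong to at least $l$ and fewer than $2l$ of the $k^2$ sets $D_t(\{(i,j)\})$.

By (13), (16) and subadditivity, for each row there is a pair $(t,l)$, out of $O(\ln^2k)$ candidates, such that

$$t\,\nu\bigl(D_t(R_i)\cap D_{t,l}\bigr)\gtrsim k^{1/\alpha}.$$

One pair serves $k^{1-o(1)}$ rows. Fix it, and put $D=D_{t,l}$ and $T=\min(l,k)$. A point of $D$ belongs to $D_t(R_i)$ for at most $2T$ rows. So (15) gives

$$t\,\nu(D)\gtrsim k^{1/\alpha}(k/T)^{1/b}.\tag{17}$$

*Step 3: a random subset.* Include each cell in $A$ independently with probability $1/T$. Every point of $D$ lies in $D_t(A)$ with probability at least $1-(1-1/T)^l>1/2$. By the Chernoff bound, all rows satisfy $|A_i|\le(k/T)\ln^2k$, except with probability smaller than any fixed negative power of $k$. Since $Z\le k^{O(1)}$ always, (14), (16) and (13) give

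$$t\,\nu(D)\le\bigl(2\,\mathbf E\,Z(A)^a\bigr)^{1/a}\lesssim k^{1/\beta}(k/T)^{1/\alpha}.\tag{18}$$

Write $k/T=k^\sigma$, where $0\le\sigma\le1$. Comparing (17) and (18), we get

$$(1-\sigma)\Bigl(\frac1\alpha-\frac1\beta\Bigr)+\sigma\Bigl(\frac1b-\frac1\beta\Bigr)\le o(1).$$

If $\beta>b$, both brackets are positive constants, which is impossible. □

*Proof of Theorem 3.* We may assume $\kappa(\mathfrak G)<\infty$. Rescaling $\mathfrak G$ does not change $\kappa$, so we may also take $\lambda=1$. In the first claim put $\alpha=\eta_-(\mathfrak G')$ and $\beta=\eta_+(\mathfrak G')$. There is nothing to prove unless $\alpha<\beta$. By Lemmas 6 and 7(ii),

$$\mathcal V_{\mathfrak G'}(f)=\mathcal V_{\mathfrak G}(f^c)+o(n)\tag{19}$$

uniformly over $f$ supported on strings of length at most $n$.

Fix $\varepsilon>0$. By Theorem 1(i) and Lemma 5, the game $\mathfrak G'$ has protocols of accuracy $\varepsilon$ for $\Sigma_\beta$ and $\Sigma_\alpha$, where $\Sigma_\infty=\max$. Play the first $r$ times and then the second $r$ times. The two groups of labels specify a cell $(i,j)$ of a square of side $k=2^r$. Let $f_{ij}$ be minus the total offset on the strings leading to $(i,j)$, and $-\infty$ elsewhere.

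Then $\mathcal V_{\mathfrak G'}(\max_{(i,j)\in A}f_{ij})$ is within $2r\varepsilon$ of the logarithm of the last factor in (13). For fixed $\varepsilon$ the strings have length $O(r)$, so the error in (19) is $o(r)$. The operation $f\mapsto f^c$ commutes with maxima. If $\varepsilon\to0$ slowly enough as $r\to\infty$, the functions $w_{ij}=\exp f_{ij}^c$ therefore satisfy (13). Lemma 8 gives $\beta/\alpha\le\kappa(\mathfrak G)$.

For conditional prefix complexity, measured in nats, identify $i$ and $j$ with binary strings of length $r$. Let $f_{ij}$ equal 0 at the object $j$ with condition $i$, and $-\infty$ elsewhere. The analogue of (19) gives (13) with $\alpha=1$ and $\beta=\infty$, which contradicts Lemma 8. □

We can now state the criterion.

**Theorem 4.** *For a computable non-trivial mixable game $\mathfrak G$ with entropy $H$, the following conditions are equivalent:*

*(a) every complexity in the sense of Definition 2 is a Legendre transform of $\mathcal K^{\mathfrak G}$;*

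*(b) the complexity of the binary square-loss game is a Legendre transform of $\mathcal K^{\mathfrak G}$;*

*(c) the complexity of $\mathfrak G$ with a binary signal is a Legendre transform of $\mathcal K^{\mathfrak G}$;*

*(d) conditional prefix complexity is a Legendre transform of $\mathcal K^{\mathfrak G}$;*

*(e) there is no $\varepsilon>0$ for which $H-\varepsilon h$ is concave.*

*They all hold if $\mathfrak G$ is bounded.*

*Proof.* By Lemma 2, condition (e) says that $\eta_+=\infty$, and it holds for bounded games. It implies (a) by Theorem 2(iii). Conditions (b), (c) and (d) are special cases of (a). The games in (b) and (c) have $\kappa=\infty$ by Lemma 2, so each of (b), (c) and (d) implies (e) by Theorem 3. □

**Corollary 3.** *Order the complexities of computable non-trivial mixable games by the relation "is a Legendre transform of". The logarithmic games form the least equivalence class, and the games with $\kappa=\infty$ form the greatest. There are infinitely many classes in between.*

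*Proof.* A logarithmic game is simulated by a rescaled binary logarithmic game, with a computable scale by the proof of Theorem 2(ii). The two extreme classes are now identified by Theorems 2 and 3.

For rational $\rho>1$, consider the binary game with losses $-\ln(1-\gamma)$ and $-\rho\ln\gamma$, where $\gamma\in[0,1]$. Its ratio (8) equals $p+(1-p)/\rho$, so $\kappa=\rho$. By Theorem 3, different values of $\rho$ give different classes. □

*Remark 2.* Theorem 3 is consistent with the Kolmogorov–Levin formula, which expresses conditional complexity approximately as a difference of unconditional ones. A Legendre transform is monotone in $K$ and cannot subtract complexities. Two questions remain open here. We have not classified the complexities with $1<\kappa<\infty$, and Remark 1 suggests that $\kappa$ alone may not suffice. We also give no bound on the lengths of the strings in $E(y)$.
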